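\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{inftheorem}{Informal Theorem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\eps}{\varepsilon}
\newcommand{\itparagraph}[1]{\medskip\noindent\textit{#1}~~}

\title{Characterizing Every Output Property in Language Generation:\\
Chains, Precision, and Recall}
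\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the trade-off between hallucination and breadth in Kleinberg and Mullainathan's model of language generation in the limit. Kalavasis, Mehrotra, and Velegkas characterized the countable collections on which a generator can miss no strings, or only finitely many. They also gave necessary conditions for two broader classes of properties. We give a necessary and sufficient condition for \emph{every} property of a generator's output: after finite tell-tales are assigned, each finite chain of languages that remain plausible must have a common acceptable output. The same condition governs i.i.d.\ examples, where the error either decays exponentially or cannot be made to vanish.

Next, we determine the exact trade-off between hallucination and breadth for every countable collection. A generator can cover an $\alpha$-fraction of the target, with a $\beta$-fraction of its output valid, if and only if a density version of Angluin's condition holds at the \emph{product} $\alpha\beta$. Membership queries alone attain every point below this frontier, and they attain approximate breadth whenever it is possible. Finally, we show that the product law fails for stable generators, and that the general characterization by tell-tales fails for uncountable collections.
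\end{abstract}

\section{Introduction}

A language model should produce only valid text, and it should be able to produce much of the valid text there is. Kleinberg and Mullainathan \cite{KM24} proposed a model in which these two goals can be compared. An adversary picks a target $K$ from a known countable collection $\cL=\{L_1,L_2,\dots\}$ and lists its strings in an arbitrary order. From some round on, the generator must output new strings of $K$. This is possible for every countable collection, although identifying $K$ is usually impossible \cite{Gol67,Ang80}. However, the generator of \cite{KM24} may retreat to ever smaller parts of $K$.

Kalavasis, Mehrotra, and Velegkas \cite{KMV24} determined when this loss can be avoided by a generator that outputs a set in each round. Outputting exactly $K$ is possible if and only if $\cL$ satisfies Angluin's condition. Outputting a cofinite subset of $K$ is possible if and only if $\cL$ satisfies the weak Angluin's condition. Their lower bounds extend to any property that cannot hold for two distinct languages at once, or, respectively, for two languages that differ infinitely.

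\paragraph{Main Questions.}
These general lower bounds have no matching upper bounds. They also do not apply once a single output can be acceptable for two very different languages, which is typical of quantitative requirements.

\begin{mdframed}
\textbf{Question \#1.}~~\emph{Given any requirement on the generator's output, on which countable collections can it be met?}
\end{mdframed}

The most basic quantitative requirement bounds the fraction of the target that is missed and the fraction of the output that is hallucinated. The classification in \cite{KMV24} distinguishes only zero, finitely many, and infinitely many errors of each kind.

\begin{mdframed}
\textbf{Question \#2.}~~\emph{How much breadth does a given fraction of hallucinations buy?}
\end{mdframed}

\subsection{Our Contributions and Technical Novelty}

\paragraph{Results for Question \#1.}
A \emph{property} specifies which outputs are acceptable, given the target and the set of strings seen so far. We assume nothing else about it. Assign each language $L$ a finite tell-tale $T_L\subseteq L$, and call $L$ \emph{active} at a sample $S$ if $T_L\subseteq S\subseteq L$.

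\begin{inftheorem}[see Theorem~\ref{thm:main}]
A property is achievable in the limit on a countable collection if and only if, for some choice of tell-tales, every finite chain of simultaneously active languages has a common acceptable output. In this case it is achievable from i.i.d.\ examples at an exponential rate. Otherwise no randomized generator has vanishing error.
\end{inftheorem}

The characterizations of exact, unambiguous, and approximate breadth in \cite{KMV24} are special cases, and so are both of their general lower bounds. We also compute the best success probability when the condition fails (Theorem~\ref{thm:value}). In particular, we obtain the statistical rates for unambiguous generation, which \cite{KMV24} left open.

\itparagraph{Technical Novelty.}
Earlier statistical lower bounds turn a randomized learner into a deterministic one by voting. For an arbitrary property there is no way to vote, since acceptable outputs need not be combinable. We instead apply the Baire category theorem to the space of sampling distributions. This yields a single distribution on which the generator must serve all active languages at once.

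\paragraph{Results for Question \#2.}
The \emph{recall} of an output is its lower density in the target. Its \emph{precision} is the lower density of the target in the output.

\begin{inftheorem}[see Theorems~\ref{thm:product} and~\ref{thm:membership}]
Recall $\alpha$ and precision $\beta$ are simultaneously achievable if and only if each $L\in\cL$ has a finite tell-tale such that every language of $\cL$ between the tell-tale and $L$ has lower density at least $\alpha\beta$ in $L$. Every pair with a smaller product is then achievable with membership queries alone.
\end{inftheorem}

Thus the frontier of every countable collection is determined by one number, and is an arc of a hyperbola unless it is degenerate. We also achieve approximate breadth with membership queries alone. The two algorithms of \cite{KMV24} need a subset oracle and a tell-tale oracle, respectively.

\itparagraph{Technical Novelty.}
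The main step is to construct one set with the required precision and recall for a whole chain of languages. The relative sizes of these languages may oscillate forever, and we can afford no loss that grows with the length of the chain. We use a greedy rule with one credit counter per language.

\subsection{Related Work}

\noindent\textbf{Characterizations.}
Our starting point is \cite{KMV24}, which builds on \cite{KMV25,CP25}. Charikar and Pabbaraju \cite{CP25} independently obtained the weak Angluin's condition, for exhaustive generation. Tell-tales that tolerate finite differences appear earlier in behaviorally correct learning \cite{BCJ99}. Later work characterized further individual properties: list identification \cite{CPT25}, generation without breadth \cite{LHJG26}, and stable generation without breadth \cite{MPVZ26}. The last two hold for uncountable collections as well.

The closest to Theorem~\ref{thm:main} is the work of Li, Han, Jiang, and Gao \cite{LHJG26}. We take from it the notion of an active language and Lemma~\ref{lem:separate}, which recasts the critical languages of \cite{KM24}. Their theorem treats one property on all collections, and ours treats all properties on countable collections. Theorem~\ref{thm:uncountable} shows that the natural common generalization is false.

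\smallskip\noindent\textbf{Density and Hallucination Rates.}
Kleinberg and Wei \cite{KW25} introduced density as a measure of breadth. They characterized the best density attainable by generators that eventually output members of $\cL$ contained in the target. That result is the closest antecedent of the case $\beta=1$ of Theorem~\ref{thm:product}. Density for set-valued generators without hallucinations is also studied in \cite{MVYZ25}, and local density in \cite{KW26}. Strauss, Butoi, and Cotterell \cite{SBC26} brought precision and recall to this model. Their work, like \cite{GMDT26,PWZ26}, measures errors along the stream of strings produced while examples keep arriving. We follow \cite{KMV24} and evaluate the set that can be generated from a finite training sample.

\smallskip\noindent\textbf{Statistical Setting.}
Connections between adversarial and random examples were established for identification \cite{Ang88,KMV25}, for exact and approximate breadth \cite{KMV25,KMV24}, and for list identification \cite{CPT25}. They rest on voting arguments going back to Pitt \cite{Pit89}, who also found thresholds of the form $1/k$ for probabilistic identification. Our lower bound is a distributional relative of the locking sequences of Blum and Blum \cite{BB75}, whose connection with Baire category is classical \cite{OSW86}.

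\section{Preliminaries}

\paragraph{Notation.}
We fix an ordering of all strings and identify them with $\N=\{1,2,\dots\}$. Write $[N]=\{1,\dots,N\}$ and $A(N)=|A\cap[N]|$. A \emph{language} is an infinite subset of $\N$, and a \emph{sample} is a nonempty finite subset. An \emph{enumeration} of $K$ is an infinite sequence, possibly with repetitions, whose set of terms is $K$. We write $S_n$ for the set of its first $n$ terms. Except in Section~\ref{sec:uncountable}, the collection $\cL=\{L_1,L_2,\dots\}$ is nonempty, finite or countably infinite, and listed without repetition.

\paragraph{Generation with a Property.}

\begin{definition}[Property]\label{def:property}
A property $P$ consists of a nonempty set $Y$ of outputs and, for each $L\in\cL$ and sample $S\subseteq L$, a set $P(L,S)\subseteq Y$ of acceptable outputs. A generator is a map $G$ from finite sequences to $Y$. It achieves $P$ in the limit if, for every $K\in\cL$ and every enumeration $x_1,x_2,\dots$ of $K$,
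\[
G(x_1,\dots,x_n)\in P(K,S_n)\qquad\text{for all large }n.
\]
It is set-driven if its output depends only on $S_n$.
\end{definition}

Generators need not be computable unless we say so. Requirements on the whole history of outputs, such as the density of the output stream, are outside this definition.

For notions of breadth, $Y=2^{\N}$, and we allow outputs to contain strings already seen. An output $W$ has \emph{exact breadth} for $L$ if $W=L$. It has \emph{approximate breadth} if $W\subseteq L$ and $L\setminus W$ is finite. It is \emph{unambiguous} if $|W\triangle L|<|W\triangle L'|$ for all $L'\in\cL\setminus\{L\}$.

\paragraph{Tell-Tales.}
An \emph{assignment} $T$ gives each $L\in\cL$ a sample $T_L\subseteq L$. We abbreviate $T_{L_j}$ to $T_j$. A language $L$ is \emph{active} at $S$ if $T_L\subseteq S\subseteq L$. A \emph{chain} is a nonempty finite family of languages totally ordered by inclusion, and it is active at $S$ if all its members are. Enlarging tell-tales can only remove active chains. Let
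\[
[T_L,L]=\{L'\in\cL: T_L\subseteq L'\subseteq L\}.
\]
\emph{Angluin's condition} asks for an assignment with $[T_L,L]=\{L\}$ for all $L$. The \emph{weak Angluin's condition} asks only that $L\setminus L'$ be finite for all $L'\in[T_L,L]$.

\begin{lemma}[{\cite[proof of Corollary 5.1]{LHJG26}}]\label{lem:separate}
Every assignment can be enlarged so that, at each sample, the family of all active languages is empty or a chain.
\end{lemma}

\begin{proof}
For each $i<j$ with $L_j\not\subseteq L_i$, add a point of $L_j\setminus L_i$ to $T_j$. Then add points of $L_j$ until $|T_j|\ge j$. If $L_j$ is active at $S$, then $j\le|S|$. If $L_i$ is active too and $i<j$, then $T_j\subseteq S\subseteq L_i$, which forces $L_j\subseteq L_i$.
\end{proof}

\paragraph{Statistical Setting.}
A \emph{randomized generator} maps each finite sequence to a probability measure on $Y$, with the $\sigma$-algebra generated by the sets $P(L,S)$. Let $\Delta(A)$ be the set of distributions with support contained in $A$, equipped with the $\ell_1$ metric. For $\mu\in\Delta(L)$, let $\er_n(L,\mu)$ be the probability that the output on $n$ independent draws from $\mu$ lies outside $P(L,S_n)$. The pair $(L,\mu)$ is \emph{valid} if $L\in\cL$ and the support of $\mu$ is exactly $L$.

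\section{Overview of Results and Techniques}

\subsection{Results on Arbitrary Properties}\label{sec:results-general}

Call a chain $\cC$ \emph{satisfiable at $S$} if $\bigcap_{L\in\cC}P(L,S)\ne\emptyset$.

\begin{definition}[Chain Condition]
The pair $(\cL,P)$ satisfies the chain condition if there is an assignment such that, for every sample $S$, every chain active at $S$ is satisfiable at $S$.
\end{definition}

\begin{theorem}[Achievability $\iff$ Chain Condition]\label{thm:main}
For every countable collection $\cL$ and every property $P$, the following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $(\cL,P)$ satisfies the chain condition.
\item Some generator achieves $P$ in the limit.
\item Some randomized generator has $\er_n(K,\mu)\to0$ for every valid pair $(K,\mu)$.
\item Some deterministic set-driven generator achieves $P$ in the limit and, for every valid pair $(K,\mu)$, has $\er_n(K,\mu)\le Ce^{-cn}$, where $C,c>0$ depend on the pair.
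\end{enumerate}
\end{theorem}

To apply the theorem, one only has to decide which chains are satisfiable. Often the answer depends only on the two ends of the chain.

\begin{corollary}\label{cor:ends}
Suppose there is a reflexive relation ``$L'$ is close to $L$'' on pairs $L'\subseteq L$ in $\cL$ such that, at any sample contained in all its members, a chain is satisfiable exactly when its smallest member is close to its largest. Then $P$ is achievable in the limit if and only if, for some assignment and all $L$, every member of $[T_L,L]$ is close to $L$.
\end{corollary}

\begin{proof}
If an active chain has largest member $L$, its smallest member lies in $[T_L,L]$. Conversely, if $L'\in[T_L,L]$, then the chain $\{L,L'\}$ is active at $T_L\cup T_{L'}$. So the stated condition is the chain condition.
\end{proof}

The table lists some instances. In the first three rows the closeness relation is immediate from the definitions, and the smallest language serves as the common output. These rows recover results of \cite{KM24,KMV24}. The last row is the subject of the next subsection.

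\begin{center}\small
\begin{tabular}{lll}
\toprule
Property & $L'$ is close to $L$ & Condition on $\cL$\\
\midrule
Infinite subset of the target & always & none\\
Exact breadth; unambiguous & $L'=L$ & Angluin\\
Approximate breadth & $|L\setminus L'|<\infty$ & weak Angluin\\
Recall $\alpha$ and precision $\beta$ & lower density at least $\alpha\beta$ & $\alpha\beta$-Angluin\\
\bottomrule
\end{tabular}
\end{center}

The two general lower bounds of \cite{KMV24} also follow, by applying (b)$\Rightarrow$(a) to the chains $\{L,L'\}$ in the proof above.

\begin{remark}[Long Chains Are Needed]
No bound on the length of chains works for all properties. Consider identification with lists of $k$ languages \cite{CPT25}. A chain is satisfiable exactly when it has at most $k$ members. For $\cL=\{\N\setminus F:|F|\le k\}$, every assignment has an active chain with $k+1$ members: start from $\N$, and repeatedly delete a point outside the tell-tales met so far.
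\end{remark}

\subsection{Results on Breadth with Hallucinations}

For infinite $B$, the lower density of $A$ in $B$ is
\[
d(A\mid B)=\liminf_{N\to\infty}\frac{(A\cap B)(N)}{B(N)}.
\]
It is unchanged by finite modifications of $A$ or $B$.

\begin{definition}[Recall and Precision]
Let $\alpha,\beta\in(0,1]$. An infinite set $W$ has $(\alpha,\beta)$-breadth for $L$ if its recall $d(W\mid L)$ is at least $\alpha$ and its precision $d(L\mid W)$ is at least $\beta$.
\end{definition}

\begin{definition}[$\gamma$-Angluin Condition]
For $\gamma\in(0,1]$, a collection satisfies the $\gamma$-Angluin condition if there is an assignment with $d(L'\mid L)\ge\gamma$ for all $L\in\cL$ and $L'\in[T_L,L]$.
\end{definition}

\begin{theorem}[Product Law]\label{thm:product}
Let $\alpha,\beta\in(0,1]$. Languages $C_1\supseteq\dots\supseteq C_k$ have a common output with $(\alpha,\beta)$-breadth if and only if $d(C_k\mid C_1)\ge\alpha\beta$. Consequently, $(\alpha,\beta)$-breadth is achievable in the limit on a countable collection if and only if the collection satisfies the $\alpha\beta$-Angluin condition.
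\end{theorem}

\begin{example}
Let $A$ have natural density $\gamma\in(0,1]$ and infinite complement. The collection $\{\N\}\cup\{A\cup[n]:n\ge1\}$ violates the weak Angluin's condition, and it admits $(\alpha,\beta)$-breadth exactly when $\alpha\beta\le\gamma$. So the $\gamma$-Angluin conditions are all distinct, and all strictly weaker than the weak Angluin's condition. For $\gamma=1/4$, a generator that never hallucinates can guarantee a quarter of the target. If half of its output may be invalid, it can guarantee half.
\end{example}

We next consider algorithms that access $\cL$ only through queries ``is $x\in L_i$?''. In each round such an algorithm outputs a procedure that decides membership in its output set, using finitely many queries for each string.

\begin{theorem}[Membership Queries Suffice]\label{thm:membership}
Algorithms that use only membership queries achieve, in the limit,
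\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item approximate breadth, whenever $\cL$ satisfies the weak Angluin's condition; and
\item $(\alpha,\beta)$-breadth, whenever $\cL$ satisfies the $\gamma$-Angluin condition for some $\gamma>\alpha\beta$.
\end{enumerate}
The algorithms are not given the tell-tales, and they depend on $\cL$ only through the queries.
\end{theorem}

In (ii), the algorithm has two rational parameters that are at least $\alpha$ and $\beta$ and whose product is below $\gamma$.

\subsection{Technical Overview}

\paragraph{Lower Bounds.}
Suppose a generator has vanishing error for $L$ on every distribution with support $L$. By Baire category, its error for $L$ is eventually small on a whole open subset of $\Delta(L)$. Such a set contains distributions supported on any sublanguage that includes a certain finite set, and this finite set goes into the tell-tale. We repeat the argument inside the open set for the next language of a chain. By allowing error $2^{-j-1}$ for $L_j$, we can finish with a union bound however long the chain is.

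\paragraph{Upper Bounds.}
Given the chain condition, the generator outputs something acceptable for all active languages. For the product law we must construct such an output. Taking all of $C_k$ and an $\alpha$-fraction of every other layer gives about $\alpha C_1(N)+(1-\alpha)C_k(N)$ points up to $N$, which is too many. We therefore let surplus points in inner layers pay for omissions in outer layers. With membership queries alone, we cannot tell which outer languages are too large to be served. We serve a language only while it passes a density test far enough ahead that earlier mistakes become negligible.

\section{Implications for the Statistical Setting}

When the chain condition fails, the best success probability is the value of its fractional version. Define
\[
\suc(\cL,P)=\sup_G\ \inf_{(K,\mu)\text{ valid}}\ \liminf_{n\to\infty}\bigl(1-\er_n(K,\mu)\bigr),
\qquad
\val(S,\cC)=\sup_{\pi}\min_{L\in\cC}\pi\bigl(P(L,S)\bigr).
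\]
Here $G$ ranges over randomized generators and $\pi$ over probability measures on $Y$.

\begin{theorem}[Optimal Success Probability]\label{thm:value}
For every countable $\cL$ and every $P$,
\[
\suc(\cL,P)=\sup_T\ \inf\{\val(S,\cC):\ S\text{ a sample},\ \cC\text{ a chain active at }S\text{ under }T\}.
\]
If $P$ is as in Corollary~\ref{cor:ends}, this number lies in $\{1,\frac12,\frac13,\dots\}\cup\{0\}$, and it equals $1$ exactly when the chain condition holds.
\end{theorem}

So for each property in the table, the error jumps from exponentially small to a worst-case asymptotic value of at least $1/2$ when the listed condition fails.

In particular, unambiguous generation has an exponential rate under Angluin's condition, and no rate otherwise. As in \cite{KMV25}, no faster rate is possible if two distinct languages share a string $x$. Indeed, if $\mu(x)=1/2$, the input $x,\dots,x$ has probability $2^{-n}$, and on it the generator fails for one of the two languages with probability at least $1/2$.

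\begin{proof}[Proof of Theorem~\ref{thm:value}]
Let $v$ be the right-hand side. Suppose $0<\theta<v$. Take an assignment under which all active chains have value above $\theta$, and enlarge it by Lemma~\ref{lem:separate}. On a sample $S$, draw the output from a measure giving probability at least $\theta$ to $P(L,S)$ for every active $L$. The target is active with probability tending to $1$, so $\suc(\cL,P)\ge\theta$.

Now suppose $0<\theta<\suc(\cL,P)$. Some generator has $\limsup_n\er_n<1-\theta$ on all valid pairs. Apply Lemma~\ref{lem:baire} below with every $\eps_j=1-\theta$. Let $\cC$ be a chain active at $S$ under the resulting assignment, and let $\mu$ be the distribution that the lemma gives for $S$. Let $\pi_n$ be the law of the output on $n$ draws from $\mu$, conditioned on $S_n=S$. For large $n$ and all $L\in\cC$,
\[
\pi_n\bigl(P(L,S)\bigr)\ge1-\frac{1-\theta}{\Pr[S_n=S]}.
\]
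The right side tends to $\theta$. Hence $v\ge\theta$, and the formula follows.

For the last claim, split a chain into blocks by repeatedly removing the largest remaining language, called the leader, together with all remaining languages close to it. Each block is satisfiable, and no two leaders have a common acceptable output. So a chain with $r$ blocks has value $1/r$. Every nonempty subset of $\{1,\frac12,\dots\}\cup\{0\}$ has a maximum and has its infimum in that set. Thus $v$ lies in the set, and $v=1$ exactly when some assignment gives $r=1$ for all active chains.
\end{proof}

\section{Proofs of Lower Bounds}

\subsection{Necessity of the Chain Condition (Theorem~\ref{thm:main})}

\begin{lemma}[One Distribution for All Active Languages]\label{lem:baire}
Fix a randomized generator and numbers $\eps_j>0$ such that $\limsup_n\er_n(L_j,\mu)<\eps_j$ for every valid pair $(L_j,\mu)$. Then there is an assignment with the following property. At each sample $S$ only finitely many languages are active, and there is a distribution $\mu$ with support exactly $S$ such that
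\[
\er_n(L_j,\mu)\le\eps_j\qquad\text{for every $L_j$ active at $S$ and all large $n$.}
\]
\end{lemma}

\begin{proof}
\textit{Step 1 (One Language).} For $m\in\N$ let
\[
F_{j,m}=\{\mu\in\Delta(L_j):\er_n(L_j,\mu)\le\eps_j\text{ for all }n\ge m\}.
\]
The error $\er_n(L_j,\mu)$ is the expectation under $\mu^{\otimes n}$ of a fixed function with values in $[0,1]$. It is therefore $n$-Lipschitz in $\mu$, and $F_{j,m}$ is closed. For $x\in L_j$, the set $Z_x=\{\mu\in\Delta(L_j):\mu(x)=0\}$ is closed and has empty interior in $\Delta(L_j)$. By hypothesis, the countably many sets $F_{j,m}$ and $Z_x$ cover the complete metric space $\Delta(L_j)$. By the Baire category theorem, every nonempty open subset of $\Delta(L_j)$ meets the interior of one of these sets, which must be some $F_{j,m}$. In other words:
\begin{quote}
$(\ast)$ If an open set $U\subseteq\Delta(\N)$ meets $\Delta(L_j)$, then there are an open set $U'\subseteq U$ and an $m$ with $\emptyset\ne U'\cap\Delta(L_j)\subseteq F_{j,m}$.
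\end{quote}

\textit{Step 2 (The Assignment).} For certain finite sets $I$ of indices, which we call admissible, we define an open set $U_I\subseteq\Delta(\N)$ and a finite set $R_I\subseteq\N$. The empty set is admissible, with $U_\emptyset=\Delta(\N)$ and $R_\emptyset=\emptyset$.

Let $I\neq\emptyset$, $j=\max I$, and $I'=I\setminus\{j\}$. Declare $I$ admissible if $I'$ is admissible and $R_{I'}\subseteq L_j$. In that case $U_{I'}$ meets $\Delta(L_j)$, because either $I'=\emptyset$ or, by induction, $U_{I'}$ contains a distribution with support $R_{I'}$. Obtain $U_I\subseteq U_{I'}$ from $(\ast)$. Finitely supported distributions are dense in $\Delta(L_j)$, so $U_I\cap\Delta(L_j)$ contains one. Let $R_I\subseteq L_j$ be its support.

Let $T_j$ be the union of $R_I$ over the admissible $I$ with $\max I=j$. There are at most $2^{j-1}$ such sets, and $\{j\}$ is one of them, so $T_j$ is a sample. Enlarge this assignment by Lemma~\ref{lem:separate}.

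\smallskip
\textit{Step 3 (The Distribution).} Fix $S$, and let $j_1<\dots<j_k$ be the active indices. The case $k=0$ is trivial. Put $I_r=\{j_1,\dots,j_r\}$. The set $I_1$ is admissible. If $I_r$ is admissible and $r<k$, then
\[
R_{I_r}\subseteq T_{j_r}\subseteq S\subseteq L_{j_{r+1}},
\]
so $I_{r+1}$ is admissible too.

The open set $U_{I_k}$ contains a distribution with support $R_{I_k}\subseteq S$. Mixing it with a small multiple of the uniform distribution on $S$ gives $\mu\in U_{I_k}$ with support exactly $S$. For each $r$ we have $U_{I_k}\subseteq U_{I_r}$ and $S\subseteq L_{j_r}$. Hence $\mu\in U_{I_r}\cap\Delta(L_{j_r})\subseteq F_{j_r,m}$ for some $m$, as required.
\end{proof}

\begin{proof}[Proof of (d)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(a) in Theorem~\ref{thm:main}]
The first implication is trivial. For the second, an i.i.d.\ sequence from a distribution with support $K$ is almost surely an enumeration of $K$. So the indicator of an error in round $n$ tends to $0$ almost surely, and its expectation tends to $0$ by bounded convergence.

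Assume (c), and apply Lemma~\ref{lem:baire} with $\eps_j=2^{-j-1}$. Fix a sample $S$ and its distribution $\mu$. Take $n$ so large that the conclusion of the lemma holds and $\Pr[S_n\ne S]<1/2$. Since $\sum_j\eps_j\le1/2$, with positive probability $S_n=S$ and the output is acceptable for every language active at $S$. Thus these languages have a common acceptable output at $S$.
\end{proof}

\subsection{Necessity in the Product Law (Theorem~\ref{thm:product})}\label{sec:product-lower}

Suppose $W$ has precision at least $\beta$ for $C_k$ and recall at least $\alpha$ for $C_1$. Then, as $N\to\infty$,
\[
C_k(N)\ge(\beta-o(1))\,W(N)\ge(\alpha\beta-o(1))\,C_1(N).
\]
Since $C_k\subseteq C_1$, this says that $d(C_k\mid C_1)\ge\alpha\beta$. \qed

\section{Proofs of Upper Bounds}

\subsection{Sufficiency of the Chain Condition (Theorem~\ref{thm:main})}

\begin{proof}[Proof of (a)$\Rightarrow$(d)]
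Take an assignment witnessing the chain condition and enlarge it by Lemma~\ref{lem:separate}. On a sample $S$, the active languages form a chain, if there are any. Output a common acceptable output for them, or an arbitrary element of $Y$ if there are none.

This generator is correct for $K$ whenever $T_K\subseteq S\subseteq K$. That holds eventually on every enumeration of $K$. For a valid pair $(K,\mu)$, let $c=\min_{x\in T_K}\mu(x)>0$. A union bound gives $\er_n(K,\mu)\le|T_K|(1-c)^n\le|T_K|e^{-cn}$.
\end{proof}

\subsection{Sufficiency in the Product Law (Theorem~\ref{thm:product})}

The following rule takes infinite sets $C_1\supseteq\dots\supseteq C_k$, a number $\alpha\in(0,1]$, and a set $E(x)\subseteq[k]$ of \emph{enabled} indices for each $x$. In this subsection all indices are enabled. The general case is used in Section~\ref{sec:membership}.

\begin{mdframed}
Start with $W=\emptyset$ and credits $u_1(0)=\dots=u_k(0)=0$.

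\noindent\textbf{for} $x=1,2,\dots$ \textbf{do:}
\begin{enumerate}[itemsep=0pt]
\item Index $j$ \emph{requests} $x$ if $j\in E(x)$, $x\in C_j$, and $u_j(x-1)<\alpha$.
\item Put $x$ in $W$ if $x\in C_k$ or some index requests $x$.
\item For each $j$ with $x\in C_j$, set $u_j(x)=\max\{0,\ u_j(x-1)+\mathbf{1}[x\in W]-\alpha\}$. For all other $j$, set $u_j(x)=u_j(x-1)$.
\end{enumerate}
\end{mdframed}

\begin{lemma}[Credit Rule]\label{lem:credit}
The set $W$ contains $C_k$ and satisfies the following.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $j\in E(x)$ for all large $x$, then $d(W\mid C_j)\ge\alpha$.
\item Let $N\in W\setminus C_k$, $0\le m<N$, and $i\in[k]$. If $E(x)\subseteq\{i,\dots,k\}$ whenever $m<x\le N$, then
\[
W(N)\le\alpha C_i(N)+2m+k.
\]
\item Let $\beta\in(0,1]$. If $W(N)\le(1/\beta+o(1))C_k(N)$ as $N\to\infty$ within $W\setminus C_k$, or if that set is finite, then $d(C_k\mid W)\ge\beta$.
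\end{enumerate}
\end{lemma}

\begin{proof}
Let $s_j(N)=(W\cap C_j)(N)-\alpha C_j(N)$. The credit $u_j$ has the same increments as $s_j$, except when truncation at $0$ raises it. Hence
\begin{equation}\label{eq:credit}
s_j(N)\le u_j(N)\qquad\text{and}\qquad0\le u_j(N)\le N.
\end{equation}
Also, if $j$ requests $x$, then $u_j(x)=u_j(x-1)+1-\alpha<1$.

\smallskip
\textit{(a)} Let $j\in E(x)$ and $x\in C_j$. Either $x\in W$ or $u_j(x-1)\ge\alpha$, and in both cases no truncation occurs. So $u_j-s_j$ is eventually constant. As $u_j\ge0$, the sequence $s_j$ is bounded below, which gives (a).

\smallskip
\textit{(b)} We claim that
\begin{equation}\label{eq:invariant}
u_i(x)\le u_j(x)+m+(j-i)\qquad\text{for }i\le j\le k\text{ and }m\le x\le N.
\end{equation}
We use induction on $j$ and, for fixed $j$, on $x$. The case $j=i$ is trivial, and the case $x=m$ follows from \eqref{eq:credit}. For $j>i$ and $x>m$ there are three cases.
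\begin{itemize}[itemsep=0pt]
\item \textit{Case A ($x\in C_j$).} Then $x\in C_i$ too. Both credits are updated by the same nondecreasing $1$-Lipschitz map, which preserves \eqref{eq:invariant}.
\item \textit{Case B ($x\notin C_j$ and $x\notin W$).} Then $u_j$ is unchanged and $u_i$ does not increase.
\item \textit{Case C ($x\notin C_j$ and $x\in W$).} Since $x\notin C_k$, some index $\ell$ requests $x$. We have $\ell\ge i$ because $\ell\in E(x)$, and $\ell<j$ because $x\in C_\ell\setminus C_j$. The claim for $\ell$ gives
\[
u_i(x)\le u_\ell(x)+m+(\ell-i)<1+m+(\ell-i)\le u_j(x)+m+(j-i).
\]
\end{itemize}
This proves \eqref{eq:invariant}. Some $j\ge i$ requests $N$, so $u_i(N)<1+m+(j-i)\le m+k$. Every $x\in W$ with $m<x\le N$ lies in $C_i$. Therefore, by \eqref{eq:credit},
\[
W(N)\le m+(W\cap C_i)(N)\le m+\alpha C_i(N)+u_i(N)\le\alpha C_i(N)+2m+k.
\]

\textit{(c)} Fix $\lambda>1/\beta\ge1$. The quantity $W(N)-\lambda C_k(N)$ can increase only at points $N\in W\setminus C_k$. By hypothesis it is nonpositive at all but finitely many such points. So it is bounded above, and $d(C_k\mid W)\ge1/\lambda$. Let $\lambda$ decrease to $1/\beta$.
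\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Suppose $d(C_k\mid C_1)\ge\alpha\beta$, and run the rule with $E(x)=[k]$ for all $x$. By Lemma~\ref{lem:credit}(a), the recall is at least $\alpha$ for every $C_j$. By (b) with $m=0$ and $i=1$, for $N\in W\setminus C_k$ we have
\[
W(N)\le\alpha C_1(N)+k\le(1/\beta+o(1))\,C_k(N).
\]
By (c), $d(C_j\mid W)\ge d(C_k\mid W)\ge\beta$ for every $j$. Together with Section~\ref{sec:product-lower}, this proves the first statement. The second follows from Corollary~\ref{cor:ends}.
\end{proof}

\subsection{Algorithms with Membership Queries (Theorem~\ref{thm:membership})}\label{sec:membership}

We use the finite tests of criticality from \cite{KM24}. The change is that the depth of the test depends on the string whose membership in the output is being decided.

\begin{mdframed}
\noindent\textbf{In round} $t$\textbf{:}
\begin{enumerate}[itemsep=0pt]
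\item Let $V=\{j\le t:S_t\subseteq L_j\}$. If $V=\emptyset$, output $\N$ and end the round.
\item Call $j\in V$ \emph{$x$-critical} if $L_j\cap[x]\subseteq L_i$ for all $i\in V$ with $i<j$.
\item Write $V=\{v_1<\dots<v_k\}$. For $r\in[k]$, define
\[
C_r=\{x: x\in L_j\text{ for every $x$-critical }j\le v_r\}.
\]
\item For approximate breadth, \textbf{output} $C_k$.
\item For $(\alpha,\beta)$-breadth, let $h(x)$ be the least $M$ with $C_k(M)\ge x^2$, and \textbf{output} the set $W$ given by the credit rule with
\[
E(x)=\{r\in[k]: C_k(M)\ge\alpha\beta\,C_r(M)\text{ for all }M\text{ with }x\le M\le h(x)\}.
\]
\end{enumerate}
\end{mdframed}

\begin{proof}[Proof of Theorem~\ref{thm:membership}]
For (ii), first increase $\alpha$ and $\beta$, if necessary, to rationals in $(0,1]$ whose product is still below $\gamma$.

Call $j\in V$ \emph{critical} if it is $x$-critical for all $x$. The index $v_1$ is critical, and the critical languages decrease as their index grows. Since $V$ is finite, for all large $x$ the $x$-critical indices are exactly the critical ones. So $C_r$ differs finitely from the last critical language with index at most $v_r$. In particular, $C_1\supseteq\dots\supseteq C_k$ are infinite. Membership in each $C_r$ takes finitely many queries to decide. Hence so do $h(x)$, $E(x)$, and membership in $W$.

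Let $K=L_z$, and let $T$ witness the assumed condition. Take $t\ge z$ so large that $T_K\subseteq S_t$, and that $S_t\not\subseteq L_i$ for each $i<z$ with $K\not\subseteq L_i$. Then $z$ is critical, so $C_k\subseteq K$. The last critical language $L'$ lies in $[T_K,K]$ and differs finitely from $C_k$.

\smallskip
\textit{(i)} Here $K\setminus L'$ is finite, so $C_k$ is a cofinite subset of $K$.

\smallskip
\textit{(ii)} Let $z=v_r$. Then $C_r$ differs finitely from $K$, so $d(C_k\mid C_r)=d(L'\mid K)\ge\gamma>\alpha\beta$. Thus $r\in E(x)$ for all large $x$, and Lemma~\ref{lem:credit}(a) gives $d(W\mid K)\ge\alpha$.

For precision, let $N\in W\setminus C_k$ and $m=\lfloor\sqrt{C_k(N)}\rfloor$. Since $N\notin C_k$, we have $m<N$. Let $i$ be the least index enabled at some $x$ with $m<x\le N$. For that $x$ we have $x^2>C_k(N)$, and so $x\le N<h(x)$. The definition of $E(x)$ now gives $\alpha C_i(N)\le C_k(N)/\beta$. By Lemma~\ref{lem:credit}(b),
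\[
W(N)\le C_k(N)/\beta+2\sqrt{C_k(N)}+k.
\]
By Lemma~\ref{lem:credit}(c), $d(K\mid W)\ge d(C_k\mid W)\ge\beta$.
\end{proof}

\section{Further Results on Stability and Uncountable Collections}

\subsection{Stable Generators}

A generator is \emph{stable} if its output is eventually constant on every enumeration of every $K\in\cL$. The following criterion comes from the classical arguments of \cite{BB75,Ang80}, and we record it for its two consequences. Stable generation of infinite subsets of the target is characterized for arbitrary collections in \cite{MPVZ26}.

\begin{lemma}\label{lem:stable}
Suppose $P(L,S)=P(L)$ does not depend on $S$. Some stable generator achieves $P$ in the limit if and only if there is an assignment with $\bigcap_{L'\in[T_L,L]}P(L')\ne\emptyset$ for all $L\in\cL$.
\end{lemma}

\begin{proof}
Let $G$ be stable and achieve $P$. For each $L$, there is a nonempty sequence $\sigma$ over $L$ such that $G$ equals $G(\sigma)$ on all extensions of $\sigma$ over $L$. Otherwise we could alternately change the output and append the next element of $L$, contradicting stability. Let $T_L$ be the set of terms of $\sigma$. For each $L'\in[T_L,L]$, the sequence $\sigma$ extends to an enumeration of $L'$, so $G(\sigma)\in P(L')$.

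Conversely, choose $y_j\in\bigcap_{L'\in[T_j,L_j]}P(L')$, and output $y_j$ for the least active index $j$, if there is one. On an enumeration of $K$, the language $L_j$ is eventually always active if $K\in[T_j,L_j]$, and eventually never active otherwise. So the output settles on $y_j$ for the least $j$ with $K\in[T_j,L_j]$, and this output is acceptable for $K$.
\end{proof}

The paper \cite{KMV24} left open whether every countable collection has a stable generator with infinite coverage and finitely many hallucinations, and asked for a characterization. Denote this property by $P_{\rm fin}$, so $W\in P_{\rm fin}(L)$ if $W$ is infinite and $W\setminus L$ is finite.

\begin{corollary}
Some stable generator achieves $P_{\rm fin}$ if and only if, for some assignment and all $L$, any finitely many members of $[T_L,L]$ have infinite intersection. This fails for some countable collections.
\end{corollary}

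\begin{proof}
A common acceptable output for $[T_L,L]$ lies, up to a finite set, in each finite intersection of its members. Conversely, list the members, repeating some if there are only finitely many. Choose distinct points $w_n$, with $w_n$ in the first $n$ members. Then $\{w_1,w_2,\dots\}$ is acceptable for all of them. Now apply Lemma~\ref{lem:stable}.

If $A_1,A_2,\dots$ are disjoint infinite sets, the collection $\{\N\}\cup\{[n]\cup A_n:n\ge1\}$ violates the condition at $L=\N$.
\end{proof}

\begin{proposition}[Stability Breaks the Product Law]
Let $q\ge2$ be an integer and $\gamma=1-1/q$. There is a countable collection on which $(\alpha,\beta)$-breadth is achievable exactly when $\alpha\beta\le\gamma$, but is achievable by a stable generator exactly when $\beta\le\gamma$.
\end{proposition}

\begin{proof}
Let $B_n$ be the set of positive integers whose $n$-th least significant digit in base $q$ is nonzero. Let $\cL=\{\N\}\cup\{[n]\cup B_n:n\ge1\}$. The languages $[n]\cup B_n$ are pairwise incomparable and have density $\gamma$, and every sample lies in all but finitely many of them. Theorem~\ref{thm:product} gives the first claim. If $\beta\le\gamma$, the constant output $\N$ is stable and acceptable.

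Suppose $\beta>\gamma$ and a stable generator exists. By Lemma~\ref{lem:stable} at $L=\N$, there are $W$ and $n_0$ with $d(W\mid\N)\ge\alpha$ and $d(B_n\mid W)\ge\beta$ for all $n>n_0$. Fix $m$, and put $f=\sum_{n=n_0+1}^{n_0+m}(\mathbf{1}_{B_n}-\gamma)$. This function is periodic, and over a full period the digits are independent and uniform. So $f^2$ has mean $m\gamma(1-\gamma)<m$. For large $N$, the Cauchy--Schwarz inequality gives
\[
m(\beta-\gamma-o(1))\,W(N)\le\sum_{x\in W\cap[N]}f(x)\le\sqrt{W(N)\cdot mN}.
\]
Hence $m(\beta-\gamma)^2\alpha\le1$ for every $m$, a contradiction.
\end{proof}

\subsection{Countability Is Necessary}\label{sec:uncountable}

Li, Han, Jiang, and Gao \cite[Theorem 2.3]{LHJG26} prove that, for generating one unseen valid string, three statements are equivalent on \emph{every} collection: a generator exists; a set-driven generator exists; and, for some assignment, the languages active at any sample have infinite intersection. One might hope that, for every property, some assignment gives all active languages a common acceptable output whenever a generator exists. Such an assignment would yield a set-driven generator. The next theorem rules this out, for a property already considered in \cite{KMV24}.

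\begin{theorem}\label{thm:uncountable}
There is an uncountable collection on which some generator achieves $P_{\rm fin}$ in the limit, but no set-driven generator does.
\end{theorem}

\begin{proof}
Partition $\N$ into infinite parts $A_\sigma$, indexed by the finite sequences $\sigma$. For $K\subseteq\N$ let $B(K)=\{\sigma:A_\sigma\setminus K\text{ is infinite}\}$. Let $\cL$ consist of the infinite sets $K$ such that no enumeration of $K$ has infinitely many prefixes in $B(K)$. The generator $G(\sigma)=A_\sigma$ achieves $P_{\rm fin}$ on $\cL$ by definition. We show that no set-driven generator does. By Theorem~\ref{thm:main}, $\cL$ is then uncountable.

Let $f$ be a set-driven generator. Finite outputs are never acceptable, so we may assume that every $f(S)$ is infinite. Let $\varphi(S)$ be a sequence $\sigma$ such that $f(S)\cap A_\sigma$ is infinite, or the empty sequence if there is none.

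A \emph{constraint} is a pair $p=(I,O)$ of disjoint finite sets with $I\ne\emptyset$. It records points committed to lie inside and outside the target. A \emph{refinement} enlarges these sets, possibly trivially. A sample $S$ \emph{fits} $p$ if $I\subseteq S$ and $S\cap O=\emptyset$. For a finite set $F$ of sequences, $S$ is \emph{$F$-free} if no member of $F$ is a proper prefix of $\varphi(S)$.

Call $(p,F)$ \emph{viable} if every refinement of $p$ is fitted by an $F$-free sample. Viability is preserved when $p$ is refined, and $(p,\emptyset)$ is always viable. A \emph{move} from a viable pair $((I,O),F)$ consists of an $F$-free sample $S$ fitting $(I,O)$ and a refinement $p'$ of $(S,O)$ such that $(p',F\cup\{\varphi(S)\})$ is viable. We define a starting constraint and a way of selecting samples, in two cases.

\smallskip\noindent\textbf{Case A (Every viable pair has a move).}
Start from any constraint, with $F=\emptyset$. To select a sample, make a move and pass to the resulting viable pair.

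\smallskip\noindent\textbf{Case B (Some viable pair $(p^*,F)$, with $p^*=(I^*,O^*)$, has no move).}
Let $S,S'$ be $F$-free samples fitting $p^*$. Since there is no move with $S$, the constraint $(S\cup S',O^*)$ has a refinement fitted by no $(F\cup\{\varphi(S)\})$-free sample. Since there is no move with $S'$, this has a further refinement fitted by no $(F\cup\{\varphi(S')\})$-free sample. By viability, some $F$-free sample $S''$ fits the last refinement. Both $\varphi(S)$ and $\varphi(S')$ must then be prefixes of $\varphi(S'')$.

So the values $\varphi(S)$, over all $F$-free $S$ fitting $p^*$, are prefixes of a single finite or infinite sequence $e$. Pick $x\notin I^*\cup O^*$. Add it to $O^*$ if it occurs in $e$, and to $I^*$ otherwise. Start from this constraint. To select a sample, take an $F$-free $S$ fitting the current constraint $(I,O)$ and pass to $(S,O)$.

\smallskip\noindent\textbf{Construction of the Target.}
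In phase $n=1,2,\dots$, do the following.
\begin{enumerate}[itemsep=0pt]
\item Select a sample $Q_n$ as above.
\item For each $m\le n$ in turn, add to $O$ a point of $f(Q_m)\setminus(I\cup O)$. If $f(Q_m)\cap A_{\varphi(Q_m)}$ is infinite, take the point from this set. Otherwise $f(Q_m)$ meets infinitely many parts, and we take the point from a part disjoint from the current $I\cup O$.
\item Add to $I$ the least point outside $I\cup O$.
\end{enumerate}
Let $K$ be the union of the sets $I$. It is infinite, and its complement is the union of the sets $O$. Also $Q_1\subsetneq Q_2\subsetneq\cdots$ have union $K$, so some enumeration of $K$ has each $Q_m$ as the set of terms of a prefix. By Step 2, every $f(Q_m)\setminus K$ is infinite. Thus $f$ fails infinitely often on this enumeration.

It remains to show that $K\in\cL$. Let $\Phi=\{\varphi(Q_n):n\ge1\}$. If $\sigma\notin\Phi$, then Step 2 removes at most one point from $A_\sigma$. Hence $B(K)\subseteq\Phi$. Suppose an enumeration of $K$ has infinitely many prefixes in $\Phi$. Then some $\varphi(Q_m)$ is a proper prefix of some $\varphi(Q_n)$ with $n>m$. In Case A this contradicts the choice of $Q_n$. In Case B the enumeration must equal $e$, which is impossible because $x\in K$ exactly when $x$ does not occur in $e$.
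\end{proof}

\section{Concluding Remarks}

On countable collections, whether an output property is achievable reduces to a question about finite chains, and the answer is the same for adversarial and random examples. For precision and recall, the answer depends only on their product. We leave three questions open. Do membership queries suffice at the boundary $\alpha\beta=\gamma$ in Theorem~\ref{thm:membership}? Which precision--recall frontiers occur for stable generators? And which properties admit set-driven generators on every collection, countable or not, on which they are achievable?

\end{document}
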